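\documentclass{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fbar}{\overline{\mathbb{F}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\poly}{poly}

\title{Exhaustive search for tensor decomposition\\ is nearly optimal under randomized ETH}
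\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a randomized polynomial-time reduction from 3-SAT with $n^{D-\eps}$ clauses to the rank of a $D$-dimensional $n\times\dots\times n$ tensor, for any fixed $D\ge 3$, $\eps>0$ and finite field. Under the randomized Exponential Time Hypothesis, this rank therefore cannot be computed in $2^{O(n^{D-\eps})}$ time. More generally, for polynomially related side lengths $n_0\ge\dots\ge n_{D-1}$, the same hypothesis implies that the worst-case exponent $n_1\prod_{d\ge 1}n_d$ of Yang's search algorithm cannot be lowered by a polynomial factor. The lower bounds also hold for the rank of rational tensors over any field of characteristic zero.
\end{abstract}

\section{Introduction}

Let $\F$ be a field. A \textit{rank-$R$ canonical polyadic decomposition (CPD)} expresses a tensor $T\in\F^{n_0\times\dots\times n_{D-1}}$ as
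\[T=\sum_{0\le r<R}\ \bigotimes_{0\le d<D}(A_d)_{:,r}\]
with factor matrices $A_d\in\F^{n_d\times R}$. The least possible $R$ is the rank $\rk(T)$. CPDs of 3-dimensional tensors are the same as bilinear algorithms, so there has been much interest in finding them, or ruling them out, by computer. We study the decision version of this task:

\begin{problem}
\label{cpd}
Given a tensor $T\in\F^{n_0\times\dots\times n_{D-1}}$ with $n_0\ge\dots\ge n_{D-1}$, and a threshold $R$, decide whether $\rk(T)\le R$.
\end{problem}

Over a finite field, one can try all $|\F|^{R\sum_d n_d}$ lists of factor matrices. Yang \cite{yang-faster} showed that the longest axis need not be enumerated. After a polynomial-time reduction to a concise tensor, his algorithm takes
\[O^*\Big(|\F|^{\min\{R,\ \sum_{d\ge2}n_d\}+(R-n_0)\sum_{d\ge1}n_d}\Big)\]
time, where $O^*$ hides factors polynomial in the input length. For fixed $D$, the exponent is $O(Rn_1)$. Every tensor has rank at most $\prod_{d\ge1}n_d$, so the exponent is always $O(W)$, where
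\[W:=n_1\prod_{d\ge1}n_d.\]

This algorithm still guesses all but one of the factors of nearly every summand when $R\gg n_0$. It is natural to hope that pruning, or some further algebraic idea, avoids most of the guessing. The known hardness proofs leave room for this: they do not exclude even $2^{O(R)}$ time.

We show that no polynomial saving in the exponent is possible unless 3-SAT has subexponential-time randomized algorithms. The reason is that a tensor can encode almost $W$ clauses.

\begin{theorem}
\label{thm:main}
Fix $D\ge3$ and $0<\eps<1$, and let $\F$ be a fixed finite field or $\Q$. There is a randomized $\poly(n_0)$-time algorithm with the following behavior. It is given a shape $n_0\ge\dots\ge n_{D-1}$, with $n_1$ sufficiently large and $n_2\ge n_1^\eps$, and a 3-CNF formula $\varphi$ with at most $W^{1-\eps}$ clauses. It returns $T\in\F^{n_0\times\dots\times n_{D-1}}$ and $R$ such that:
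\begin{itemize}
\item if $\varphi$ is satisfiable, then $\rk(T)\le R$;
\item otherwise, $\rk(T)>R$ with probability at least $\frac12$. When $\F=\Q$, this holds even for the rank over $\C$.
\end{itemize}
\end{theorem}

Some condition on $n_2$ is needed, as $n_2=1$ is the case of matrix rank.

The \textit{randomized Exponential Time Hypothesis} (randomized ETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $S$ clauses in $O(2^{cS})$ time. By the sparsification lemma \cite{ipz}, this is equivalent to the usual version, which counts variables.

\begin{theorem}
\label{thm:eth}
Assume randomized ETH, and fix a finite field $\F$, $D\ge3$ and $\eps>0$. No bounded-error randomized algorithm solves Problem \ref{cpd}
\begin{enumerate}[1.]
\item in $O^*(2^{W^{1-\eps}})$ time on the shapes $n_d=\floor{n^{a_d}}$, for any fixed rationals $a_0\ge\dots\ge a_{D-1}\ge0$ with $a_2>0$; or
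\item in $O^*(2^{n^{1+\mu-\eps}})$ time on $n\times\dots\times n$ tensors with $R\le n^\mu$, for any fixed rational $1<\mu\le D-1$.
\end{enumerate}
The same holds for tensors with rational entries, with rank taken over any fixed field of characteristic zero.
\end{theorem}

Thus, over finite fields, both forms of Yang's exponent, $O(W)$ and $O(Rn_1)$, are nearly tight. For example, on $n\times n\times n$ tensors the upper bound is $2^{O(n^3)}$, H\aa stad's reduction \cite{hastad} gives a conditional lower bound of $2^{\Omega(n)}$, and Theorem \ref{thm:eth} raises this to $2^{n^{3-\eps}}$. On $n^2\times n\times n$ tensors, Yang lowers the exponent of brute force from $n^4$ to $n^3$, and Theorem \ref{thm:eth} says that no further power of $n$ can be saved, even with exponential space. Our results concern worst-case inputs. They say nothing about constant factors in the exponent, or about particular tensors such as those of matrix multiplication.

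The main difficulty is that the negative instances for $D=3$ must have rank close to $n^2$, while only linear rank lower bounds are known for explicit tensors (see \cite{yang-thesis,lovitz}). We first build a much larger, sparse tensor, for which linear lower bounds suffice. We then prove that shrinking two of its axes by random matrices changes its rank only slightly. To survive this change, the sparse tensor must have a large gap between the satisfiable and unsatisfiable cases. We obtain the gap from an analogue of probabilistically checkable proofs in which errors are measured by matrix rank.

\subsection{Prior work}

\begin{itemize}
\item Exact algorithms: Yang's algorithm \cite{yang-faster} improves on his earlier ones \cite{yang-fpt,yang-dfs}, and his thesis \cite{yang-thesis} adds pruning rules. On $n\times n\times n$ tensors, the stated time bounds of all of these, and of the meet-in-the-middle method described in \cite{yang-faster}, have exponent $\Omega(n^3)$ in the worst case.

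\item Hardness: H\aa stad \cite{hastad} proved NP-completeness over finite fields. Schaefer and \v{S}tefankovi\v{c} \cite{ss} and Shitov \cite{shitov} showed that tensor rank is as hard as solving polynomial equations over the ground field. Hardness of approximation was proved in \cite{swz,bijl,swernofsky}, and \cite{swz} derives time lower bounds from ETH. In these reductions, the number of variables or constraints encoded is at most linear in the longest side length $n$. We know of no published ETH-based lower bound beyond $2^{\Omega(n)}$.

\item Restrictions of tensors: Bri\"et and Castro-Silva \cite{bcs-random} and Karam \cite{karam} study when high rank passes to coordinate subtensors. Our restriction lemma uses dense random matrices on sparse tensors, and has small additive error. Its proof combines a fingerprint argument in the style of Kleitman and Winston \cite{kw} with the tangent-space and point-counting method that Cohen and Moshkovitz \cite{cm} developed for slice rank.

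\item Low-degree testing: the plan of encoding a computation by low-degree polynomials and routing its wires comes from short probabilistically checkable proofs \cite{bfls,ps}. Our test follows the error-locator approach of Polishchuk and Spielman \cite{ps}, in a noncommutative ring. The code we test is a relative of Gabidulin codes \cite{gabidulin} and of the rank-metric Reed--Muller codes of Augot, Couvreur, Lavauzelle and Neri \cite{acln}. Using progression-free sets to isolate independent products is familiar from Coppersmith and Winograd \cite{cw}.
\end{itemize}

\subsection{Notation}

\begin{itemize}
\item $\F$ is a fixed finite field or $\Q$, and $\Fbar$ is its algebraic closure. Hidden constants may depend on $\F$, $D$ and $\eps$.
\item $[n]:=\{0,\dots,n-1\}$. For matrices, $[X,Y]:=XY-YX$.
\item $P\times_dT$ is the result of applying the matrix $P$ along axis $d$ of $T$. This operation never increases rank.
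\item The \textit{matrix slices} of $T$ are the matrices $T_{:,:,i_2,\dots,i_{D-1}}$.
\item $\rk^\flat(T)$ is the rank, over $\Fbar$, of the 3-dimensional tensor obtained by merging axes $2,\dots,D-1$ of $T$.
\item We often use the inequality $\rk(XY-X'Y')\le\rk(X-X')+\rk(Y-Y')$ without comment.
\end{itemize}

\section{Low-degree testing}
\label{sec:test}

We begin with a code whose words are tuples of matrices and whose distance is measured by rank. Let $s\ge1$ and $t\ge0$ be integers bounded by a constant. Let $b$ be a sufficiently large prime and $\omega\in\Fbar$ a primitive $b$-th root of unity. Set
\[\nu:=2s+t,\qquad k:=b^s,\qquad m:=b^t,\qquad h:=\floor{b/3},\]
so that $b^\nu=mk^2$ and $3h\le b\le4h$.

Let $\cS$ be the $\Fbar$-algebra generated by $x_i,y_i$ for $i\in[s]$ and $z_j$ for $j\in[t]$, where $y_ix_i=\omega x_iy_i$ and all other pairs of generators commute. List the generators, in the order $x,y,z$, as $\xi_0,\dots,\xi_{\nu-1}$. The ordered monomials $\xi^u$ form a basis of $\cS$, and $\xi^u\xi^v$ is a nonzero multiple of $\xi^{u+v}$. Write $\lead(f)$ for the lexicographically largest exponent vector of a nonzero $f$. Then $\lead(fg)=\lead(f)+\lead(g)$. In particular, $\cS$ has no zero divisors. Degrees in each variable also add under multiplication.

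The elements $\xi_i^b$ are central. Setting them all to $1$ gives a quotient $\cA$ with basis $\{\xi^u:u\in[b]^\nu\}$. This algebra is a tensor product of $s+t$ algebras, which we call \textit{sites}:
\begin{itemize}
\item each pair $x_i,y_i$ generates the algebra of $b\times b$ matrices, with $x_i$ the diagonal matrix of powers of $\omega$ and $y_i$ a cyclic shift;
\item each $z_j$ generates $\Fbar^{\,b}$, by evaluation at the powers of $\omega$.
\end{itemize}
So an element $f\in\cA$ is a tuple of $m$ matrices of shape $k\times k$, its \textit{components}, and multiplication is componentwise. This identification is defined over $\F(\omega)$. Let $\|f\|$ be the sum of the ranks of the components, divided by $mk$. Then $\|f\|\le1$ and
\[\dim(\cA f)=\dim(f\cA)=b^\nu\|f\|.\]

A \textit{site map} is a linear map $\lambda:\cA\to\cA$ that acts on one site and is the identity on the others. Every linear map on $b\times b$ matrices is a sum of $b^2$ maps $X\mapsto LXL'$. Hence each component of $\lambda(f)$ is a sum of at most $b^2$ terms $LXL'$, where $X$ is a component of $f$ and $L,L'$ are constant. Each component of $f$ appears in at most $b^2$ terms overall. In particular,
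\begin{equation}
\label{eq:site}
\|\lambda(f)\|\le b^2\|f\|.
\end{equation}

For $a\le b$, let $\cP_a$ be the span of the monomials with all exponents less than $a$. We view it as a subspace of both $\cS$ and $\cA$. Our code is $\cP_h$.

\begin{lemma}
\label{distance}
Every nonzero $f\in\cP_{2h}$ has $\|f\|\ge4^{-\nu}$.
\end{lemma}
\begin{proof}
Since $\cS$ has no zero divisors, $\cP_hf$ has dimension $h^\nu$ in $\cS$. It lies in $\cP_{3h}$, which embeds in $\cA$. So $\|f\|\ge(h/b)^\nu$.
\end{proof}

Let $\pi_i$ be the site map that keeps the monomials whose $\xi_i$-exponent is at least $h$ and discards the rest. Then $f\in\cP_h$ exactly when all $\pi_if$ vanish. The next lemma makes this robust.

\begin{lemma}
\label{test}
For every $f\in\cA$ there is some $g\in\cP_h$ with $\|f-g\|\le4^\nu b\sum_i\|\pi_if\|$.
\end{lemma}
\begin{proof}
Let $\eta:=\sum_i\|\pi_if\|$. If $4^\nu b\eta\ge1$, take $g=0$. Otherwise $\eta b^\nu<h^{\nu-1}$.

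Requiring $(\pi_jf)c=0$ for all $j$ imposes at most $\eta b^\nu$ linear conditions on $c\in\cA$. So for each $i$ there is a nonzero solution $c_i\in\cP_h$ that does not involve $\xi_i$. Set $F_i:=fc_i\in\cA$. For every $j$ we have $F_i=(f-\pi_jf)c_i$. Hence $F_i\in\cP_{2h}$, and the $\xi_i$-degree of $F_i$ is less than $h$.

Similarly, the space
\[\mathcal{L}:=\{L\in\cP_h: L(\pi_jf)=0\text{ for all }j\}\]
has codimension at most $\eta b^\nu$ in $\cP_h$, so it is nonzero. Take any nonzero $L\in\mathcal L$ and set $G:=Lf$. As before, $G\in\cP_{2h}$. In $\cA$ we have $Gc_i=Lfc_i=LF_i$. Computed in $\cS$, the products $Gc_i$ and $LF_i$ lie in $\cP_{3h}$, so
\[Gc_i=LF_i\quad\text{in }\cS,\text{ for all }i.\]

We claim that $G\in L\cS$. Cancel leading terms of $G$ by right multiples of $L$ for as long as possible. This gives $G=Lg+G'$, where either $G'=0$ or $\lead(G')_i<\lead(L)_i$ for some $i$. In the second case, $G'c_i=L(F_i-gc_i)$ is a nonzero element of $L\cS$. But $c_i$ does not involve $\xi_i$, so $\lead(G'c_i)_i<\lead(L)_i$, a contradiction.

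So $G=Lg$, and cancelling $L$ gives $gc_i=F_i$ in $\cS$ for all $i$. Comparing $\xi_i$-degrees shows $g\in\cP_h$. The same equations show that $g$ does not depend on $L$. Therefore $L(f-g)=0$ in $\cA$ for every $L\in\mathcal L$, and $\dim(\cP_h(f-g))\le\eta b^\nu$. Finally, $\cA$ is the sum of the $4^\nu$ spaces $\xi^u\cP_h$ with $u\in\{0,h,2h,3h\}^\nu$. Thus $\|f-g\|\le4^\nu\eta$.
\end{proof}

\section{Reduction}

We turn $\varphi$ into a system of matrix equations, then into a network, and then into a sparse tensor. These steps are deterministic. The last step shrinks the tensor at random. Twice we use the following standard fact about permutation networks \cite{benes}.

\begin{lemma}
\label{route}
Every permutation $\tau$ of $\Omega_0\times\dots\times\Omega_{a-1}$ is a composition of $2a-1$ permutations that change only coordinate $0,1,\dots,a-1,\dots,1,0$, respectively. They can be found in polynomial time.
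\end{lemma}
\begin{proof}
The case $a=1$ is trivial. Otherwise, form a bipartite multigraph on two copies of $\Omega_1\times\dots\times\Omega_{a-1}$, with an edge for each point $p$ that joins the last $a-1$ coordinates of $p$ to those of $\tau(p)$. It is $|\Omega_0|$-regular, so it has a proper edge coloring by $\Omega_0$. First change coordinate $0$ of each point to its color. Then recurse within each color, and finally correct coordinate $0$.
\end{proof}

\subsection{Matrix equations}

A \textit{system} is a list of equations $E=0$. Each $E$ is an expression tree that applies binary sums and products to unknown and constant $k\times k$ matrices. The \textit{size} of a system is its total number of tree nodes. Its \textit{defect} is the minimum of $\sum_E\rk(E)$ over all assignments with entries in $\Fbar$.

\begin{lemma}
\label{equations}
Given a 3-CNF formula $\varphi$ with at most $b^{\nu-1}$ clauses, one can construct in $\poly(b)$ time a system over $\F$ of size at most $b^9m$, in which each unknown occurs at most $b^9$ times. If $\varphi$ is satisfiable, the system has a solution over $\F$. Otherwise its defect is at least $mk/b^4$.
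\end{lemma}
\begin{proof}
We first write equations over $\cA$, with all constants defined over $\F(\omega)$.

\medskip\noindent\textit{Entrywise products.}
Let $w:=\floor{h/2}$. Behrend's construction \cite{behrend} gives a set $\Lambda\subseteq[w]$ of size $w^{1-o(1)}$ in which $v+v'=2v''$ forces $v=v'=v''$. At a site $i$ with generators $x,y$, let $\Omega_i$ be the set of monomials $x^jy^v$ with $j\in[w]$ and $v\in\Lambda$. For $j\in[w]$, let $\ell_j$ be the polynomial of degree less than $w$ that is $1$ at $\omega^j$ and $0$ at the other points of $\{\omega^0,\dots,\omega^{w-1}\}$. Define site maps by
\[\alpha_i(x^jy^v):=\ell_j(x)y^v,\qquad\beta_i(x^jy^v):=\ell_j(\omega^{-v}x)y^v\qquad\text{for }x^jy^v\in\Omega_i,\]
with both maps zero on all other monomials, and by
\[\gamma_i\Big(\sum_{v\in[b]}F_v(x)y^v\Big):=\sum_{j\in[w],\ v\in\Lambda}F_{2v}(\omega^j)\,x^jy^v.\]
For two monomials of $\Omega_i$,
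\[\alpha_i(x^jy^v)\,\beta_i(x^{j'}y^{v'})=\ell_j(x)\,\ell_{j'}(\omega^{v-v'}x)\,y^{v+v'}.\]
By the choice of $\Lambda$, the map $\gamma_i$ sends this product to $x^jy^v$ if $(j,v)=(j',v')$, and to zero otherwise. At a site with one generator $z$, use the same definitions with $z$ in place of $x$, and only the exponent $v=0$.

Let $\Omega:=\prod_i\Omega_i$, and call its elements \textit{cells}. There are $b^{\nu-o(1)}\ge3b^{\nu-1}$ cells. Let $\alpha,\beta,\gamma$ be the compositions of the above maps over all sites. Then
\[f\circ g:=\gamma\big(\alpha(f)\beta(g)\big)\]
is the entrywise product of the coefficient arrays of $f$ and $g$, restricted to $\Omega$. It costs one multiplication in $\cA$ and $O(1)$ site maps.

\medskip\noindent\textit{Permutations.}
Suppose a permutation of $\Omega$ changes only coordinate $i$, and identify $\Omega_i$ with a cyclic group. On arrays indexed by $\Omega$, the permutation acts as $f\mapsto\sum_c\sigma_c(\chi_c\circ f)$. Here $\chi_c$ is the indicator array of the cells that it moves by $c$, and $\sigma_c$ is the site map that shifts $\Omega_i$ by $c$ and discards other monomials. By Lemma \ref{route}, any permutation of $\Omega$ can thus be applied with $O(b^2)$ operations.

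\medskip\noindent\textit{Encoding $\varphi$.}
We may assume that each clause has exactly three literals, with repeats allowed. Give each literal occurrence its own cell. Let $\tau$ cycle the occurrences of each variable, and let $\kappa$ cycle the three cells of each clause. Both fix the unused cells. Let $p$ be the array that is $1$ at positive literals and $0$ elsewhere. Consider the equations
\[\tau f=f,\qquad(f-p)\circ\kappa(f-p)\circ\kappa^2(f-p)=0.\]
A satisfying assignment gives a $0/1$ solution $f$. Conversely, a solution gives each variable one value, and each clause has a literal at which this value equals $p$. Replacing the non-Boolean values arbitrarily satisfies $\varphi$.

Introduce an unknown for each intermediate result. We obtain $O(b^2)$ equations over $\cA$, of the forms
\begin{equation}
\label{eq:forms}
f=\text{a constant in }\cP_h,\qquad f=f'+f'',\qquad f=f'f'',\qquad f=\lambda(f'),
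\end{equation}
where each $\lambda$ is a site map with $\lambda(\cP_h)\subseteq\cP_h$. Finally, add the tests $\pi_if=0$ for every unknown $f$ and every $i$. The solution coming from a satisfying assignment passes these tests, since it multiplies only elements of $\cP_w$ and $2w\le h$.

\medskip\noindent\textit{Soundness.}
Suppose that, under some assignment, the residuals of all equations and tests have total norm less than $b^{-4}$. By Lemma \ref{test}, we can move each unknown into $\cP_h$ with a change of norm $O(b^{-3})$. By \eqref{eq:site}, each equation in \eqref{eq:forms} then has a residual of norm $O(1/b)<4^{-\nu}$. These residuals lie in $\cP_{2h}$, so they vanish by Lemma \ref{distance}. Hence $\varphi$ is satisfiable.

\medskip\noindent\textit{Passing to matrices over $\F$.}
Write each equation componentwise. This gives a system over $\F(\omega)$ of size $O(b^4m)$, in which each unknown occurs $O(b^4)$ times. Each equation is a sum of products of at most three matrices. If $\varphi$ is unsatisfiable, the defect is at least $mk/b^4$.

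The field $\F(\omega)$ has degree $e<b$ over $\F$, and can be constructed in $\poly(b)$ time by factoring $x^b-1$. Substitute $X=\sum_{j\in[e]}\omega^jX_j$ for each unknown, and expand each constant in the same basis. Each expression becomes $E=\sum_{j\in[e]}\omega^jE_j$, where the $E_j$ are expressions over $\F$. Replace $E=0$ by the equations $E_j=0$. The size and the number of occurrences grow by a factor of $O(b^4)$, and solutions over $\F(\omega)$ become solutions over $\F$. The identity $E=\sum_j\omega^jE_j$ also holds when the $X_j$ have entries in $\Fbar$, so the defect does not decrease.
\end{proof}

\subsection{Networks}

Next we express the equations through commuting matrices, because tensor rank detects commutation. For an $a\times a'$ matrix $H$, define the idempotent $(a+a')\times(a+a')$ matrix
\[J(H):=\M{I_a&H\\0&0}.\]

A \textit{network} is a loopless multigraph of maximum degree at most $3$, with the following data. Each edge $e$ has a size $\rho_e\le3k$. Each endpoint $v$ of $e$ holds an unknown matrix $H_{ve}$ of a specified shape, such that $J(H_{ve})$ is $\rho_e\times\rho_e$. The constraints are:
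\begin{itemize}
\item for each edge $e=uv$: $\ [J(H_{ue}),J(H_{ve})]=0$;
\item for each vertex $v$: $\ \sum_{e\ni v}L_{ve}(H_{ve}-C_{ve})L'_{ve}=0$, where $L_{ve},C_{ve},L'_{ve}$ are constant matrices over $\F$, each $L_{ve}$ has full column rank, and each $L'_{ve}$ has full row rank.
\end{itemize}
The \textit{violation} of a constraint is the rank of its left-hand side. The \textit{defect} of the network is the minimum total violation over all assignments with entries in $\Fbar$.

\begin{lemma}
\label{network}
A system of size $S$ in which each unknown occurs at most $\Delta$ times can be converted in polynomial time into a network with $O(S)$ vertices. If the system is solvable over $\F$, so is the network. If the system has defect $g$, the network has defect $\Omega(g/\Delta)$.
\end{lemma}
\begin{proof}
If $H$ and $H'$ have the same shape, then $[J(H),J(H')]$ has $H'-H$ as its only nonzero block. So an edge with equal shapes at its ends acts as a wire. A vertex can assert that $H_0=C$, that $H_0+H_1=H_2$, or that $H_0=H_1$. It can also assert that three matrices are equal, by
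\[H_0\M{I&I}-H_1\M{I&0}-H_2\M{0&I}=0.\]
To assert $Z=XY$, use two vertices joined by an edge of size $3k$. The first receives the wires for $X$ and $Z$, and asserts that its matrix on the new edge is $H=X\M{I&0}+Z\M{0&I}$. The second receives the wire for $Y$, and asserts that its matrix is $H'=\M{0\\I}Y$. Then
\[J(H)=\M{I&X&Z\\0&0&0\\0&0&0},\qquad J(H')=\M{I&0&0\\0&I&Y\\0&0&0},\]
and their commutator has $XY-Z$ as its only nonzero block. Under an arbitrary assignment, $\rk(XY-Z)$ is therefore at most twice the total violation of these three constraints.

List every equation twice, so that each unknown occurs at least twice. Build each expression tree from the pieces above, and wire its root to a vertex that asserts $H_0=0$. Join the leaves that belong to one unknown by a path of wires, and let each of these leaves assert that its two or three matrices are equal. A solution of the system gives a solution of this network.

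Conversely, take an assignment to the network with total violation $g'$. Give each unknown a value held by the first leaf on its path. The value at any of its leaves differs from this by a matrix whose rank is at most the total violation along the path. Over all leaves, these ranks sum to at most $2\Delta g'$. Errors accumulate additively through sums and products in a tree, so $g=O(\Delta g')$.
\end{proof}

We may \textit{subdivide} an edge $e=uv$ into a path. The first edge of the path has the same shapes as $e$. The remaining edges are wires with the shape of $H_{ve}$, and the new vertices assert equality. Subdividing any set of edges preserves solvability, and lowers the defect by a factor of at most $2$.

Each vertex and edge of the network will become a matrix slice, so we have to place them in a grid
\[\Gamma:=[m_2]\times\dots\times[m_{D-1}],\qquad M:=|\Gamma|.\]

\begin{lemma}
\label{layout}
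There is a constant $c$ such that the following can be done in polynomial time for any network with at most $M/c$ vertices. Each edge is subdivided into at most $3D$ edges. The resulting vertices and edges are assigned distinct points of $\Gamma$, so that every edge lies on an axis-parallel line together with its two endpoints.
\end{lemma}
\begin{proof}
Let $\Sigma$ be an alphabet of $11+15D$ labels that includes $0,\dots,10$. Ignore the axes of length less than $|\Sigma|$ by fixing their coordinates. Inside each of the remaining axes choose a copy of $[m'_d]\times\Sigma$, where $m'_d:=\floor{m_d/|\Sigma|}$. A point now consists of a \textit{position} in $\prod_d[m'_d]$ and a vector of labels. There are $\Omega(M)$ positions. For large $c$, at least one axis remains, and we can give the original vertices distinct positions with all labels $0$.

Split the edges greedily into five matchings, numbered $j=1,\dots,5$. Swapping the endpoints of every edge in matching $j$ is a permutation of the positions. By Lemma \ref{route}, with identity moves inserted, it can be carried out in three passes over the axes: one increasing, one decreasing, and one increasing. Let each move also set the label on its own axis, to $j$ in the first pass, to $j+5$ in the second, and to $0$ in the third. Subdivide each edge along the route that one of its endpoints takes to the other.

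At an interior point of a route, the label vector is nonzero, and it determines both $j$ and the number of moves made. The position then determines the route. So all vertices receive distinct points. Place each new edge at the point where its move ends, but with the label on that axis replaced by a symbol reserved for this matching and this move number. These points are distinct from all the others and lie on the required lines.
\end{proof}

\subsection{A sparse tensor}

Set $N:=Mk$. Call a tensor in $\F^{N\times N\times m_2\times\dots\times m_{D-1}}$ \textit{sparse} if every matrix slice has rank at most $18k$, and each row and each column is nonzero in at most three matrix slices.

We use two classical lower bound methods; see \cite{bcs-book} for both.
\begin{itemize}
\item \textit{Substitution} (used in the same way in \cite{hastad}). Suppose $p$ slices of a tensor along one axis are linearly independent. Then one can add linear combinations of them to the other slices along that axis, and delete them, so that the rank drops by at least $p$.
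\item \textit{Strassen's inequality} \cite{strassen}. Suppose a 3-dimensional tensor with $\rho\times\rho$ slices has rank at most $\rho+g$, and the span of its slices contains $I$, $X$ and $Y$. Then $\rk[X,Y]\le2g$.
\end{itemize}

We also need to round a matrix to a block diagonal one. Statements of this kind were proved by Kazhdan and Polishchuk \cite{kp}, building on Wagner \cite{wagner}. We follow their idea of passing to the graph of the matrix, and include a proof because we need a linear bound.

\begin{lemma}
\label{round}
Let $V=\bigoplus_eV_e$ be a finite-dimensional space over $\Fbar$, with projections $\Pi_e$. Suppose $\rk[X,G]\le r$ for every $G$ in the span of the $\Pi_e$. Then $\rk(X-Y)\le2r$ for some block diagonal $Y$.
\end{lemma}
\begin{proof}
The matrices $\sum_e\omega^{a_e}\Pi_e$ form a finite group $\mathcal G$ whose span contains every $\Pi_e$. Let $\mathcal G$ act on both summands of $V\oplus V$, and let $B:=\{(v,Xv):v\in V\}$. For subspaces of $V\oplus V$, define
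\[\dist(A,A'):=2\dim(A+A')-\dim A-\dim A',\qquad\phi(A):=\frac1{|\mathcal G|}\sum_{G\in\mathcal G}\dist(A,GB).\]
Since $GB$ is the graph of $GXG^{-1}$, we have $\phi(B)\le2r$.

The function $\phi$ is submodular: $\phi(A+A')+\phi(A\cap A')\le\phi(A)+\phi(A')$. So its minimizers are closed under intersection, and there is a unique smallest minimizer $A$. As $\phi$ is $\mathcal G$-invariant, so is $A$. Therefore $\dist(A,B)=\phi(A)\le2r$, and $A=\bigoplus_eA_e$ with $A_e\subseteq V_e\oplus V_e$.

Choose a block diagonal $Y$ such that $(v,Yv)\in A$ for every $v$ in the first projection of $A$. Let $Z:=\{u:(0,u)\in A\}$. Since $0\oplus Z$ meets $B$ trivially, $\dim Z\le\dim A-\dim(A\cap B)$. Whenever $(v,Xv)\in A$, we have $(X-Y)v\in Z$. Hence
\[\rk(X-Y)\le\dim B-\dim(A\cap B)+\dim Z\le\dist(A,B).\qedhere\]
\end{proof}

\begin{lemma}
\label{sparse}
There is a constant $c$ such that, from a network with at most $M/c$ vertices, one can construct in polynomial time a sparse tensor $T$ and a threshold $R$ with the following properties. If the network is solvable over $\F$, then $\rk(T)\le R$. If it has defect $g_0$, then $\rk^\flat(T)\ge R+\Omega(g_0)$.
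\end{lemma}
\begin{proof}
Apply Lemma \ref{layout}, and work with the subdivided network. Let $V_e:=\F^{\rho_e}$, $V:=\bigoplus_eV_e$ and $\rho:=\dim V$. Let $\Pi_e$ be the projection onto $V_e$.

Fix a vertex $v$, and let $e$ range over the edges at $v$. Split the $V_e$-part of a vector $x$ as $(x_e,x'_e)$, following the blocks of $J(H_{ve})$. Define matrices $L_v$ and $L'_v$ by their actions on column vectors and row vectors, respectively:
\[L_vx:=\Big(\sum_eL_{ve}x_e,\ (x'_e)_e\Big),\qquad xL'_v:=\Big((x_e)_e,\ \sum_ex'_eL'_{ve}\Big).\]
Let $C_v$ be $\bigoplus_eJ(C_{ve})$, extended by zero to $V$. Suppose $Y$ is block diagonal, and write its block on $V_e$ as $\M{Y_e^{00}&Y_e^{01}\\Y_e^{10}&Y_e^{11}}$. Then $L_v(Y-C_v)L'_v$ consists of zero blocks together with the blocks
\begin{equation}
\label{eq:blocks}
L_{ve}(Y_e^{00}-I),\qquad Y_e^{10},\qquad Y_e^{11}L'_{ve},\qquad\sum_eL_{ve}(Y_e^{01}-C_{ve})L'_{ve}.
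\end{equation}

Among vectors supported on $\bigoplus_{e\ni v}V_e$, take a basis of the right kernel of $L_v$ as the columns of a matrix $U_v$. Likewise take a basis of the left kernel of $L'_v$ as the rows of a matrix $U'_v$. The matrix slices of $T$ are
\[\Pi_e\ \text{ at the point of each edge }e,\qquad\M{C_v&U_v\\U'_v&0}\ \text{ at the point of each vertex }v,\]
and zero elsewhere. The extra columns holding $U_v$ and the extra rows holding $U'_v$ are private to $v$. Let $p$ be the total number of private rows and columns, and set $R:=\rho+p$. For large $c$, at most $N$ rows and $N$ columns are used, and we pad with zeros. The tensor $T$ is sparse.

\medskip\noindent\textit{Upper bound.}
Given a solution, let $Y_v:=\bigoplus_{e\ni v}J(H_{ve})$, extended by zero. By \eqref{eq:blocks}, $L_v(Y_v-C_v)L'_v=0$. Therefore $Y_v=C_v+U_vA_v+A'_vU'_v$ for some matrices $A_v,A'_v$, and
\[\M{C_v&U_v\\U'_v&0}=\M{Y_v&0\\0&0}+\M{U_v\\0}\M{-A_v&I}+\M{-A'_v\\I}\M{U'_v&0}.\]
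Over all $v$, the last two terms cost $p$ rank-1 tensors. What remains is block diagonal.

For an edge $e=uv$, the block on $V_e$ is nonzero in only three slices, where it equals $I$, $J(H_{ue})$ and $J(H_{ve})$. These are commuting idempotents, so they are simultaneously diagonalizable over $\F$. This part of the tensor is thus a sum of $\rho_e$ terms, each the product of a rank-1 matrix and an array on $\Gamma$ supported at the points of $e,u,v$. Those points lie on an axis-parallel line, so each such array has rank $1$. Hence $\rk(T)\le p+\rho$.

\medskip\noindent\textit{Lower bound.}
Merge axes $2,\dots,D-1$, work over $\Fbar$, and let $g:=\rk^\flat(T)-R$. Apply substitution to the private columns, and then to the private rows. The result has rank at most $\rho+g$, and its slices are the $\Pi_e$ together with matrices
\[X_v=C_v+U_vA_v+A'_vU'_v.\]
The $\Pi_e$ sum to $I$, so $g\ge0$ and Strassen's inequality applies.

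Color the vertices properly with four colors. Let $X^{(j)}$ and $C^{(j)}$ be the sums of $X_v$ and of $C_v$ over the vertices of color $j$. By Strassen's inequality and Lemma \ref{round}, there are block diagonal matrices $Y^{(j)}$ with
\begin{equation}
\label{eq:rounded}
\rk(X^{(j)}-Y^{(j)})\le4g,\qquad\rk[Y^{(j)},Y^{(j')}]\le18g.
\end{equation}

Distinct vertices of one color share no edge. So $L_uU_v=0$ and $U'_vL'_u=0$ whenever $u$ and $v$ have the same color, including when $u=v$. Stack the $L_v$ of color $j$ vertically to form $L$, and the $L'_v$ horizontally to form $L'$. Then $L(X^{(j)}-C^{(j)})L'=0$. Consequently $L(Y^{(j)}-C^{(j)})L'$ has rank at most $4g$. It is block diagonal, with one block $L_v(Y^{(j)}-C_v)L'_v$ for each $v$ of color $j$. Writing $r_v$ for the rank of this block, and summing over the colors, we get $\sum_vr_v\le16g$.

For $v$ of color $j$, assign $H_{ve}:=(Y^{(j)}_e)^{01}$. By \eqref{eq:blocks}, the constraint at $v$ has violation at most $r_v$. By \eqref{eq:blocks} and the rank conditions on $L_{ve}$ and $L'_{ve}$, we also have $\rk(Y^{(j)}_e-J(H_{ve}))\le3r_v$. So an edge $e=uv$ whose endpoints have colors $j,j'$ has violation at most
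\[\rk[Y_e^{(j)},Y_e^{(j')}]+6r_u+6r_v.\]
The commutators in \eqref{eq:rounded} are block diagonal, so these bounds sum to $O(g)$. Hence $g_0=O(g)$.
\end{proof}

\subsection{Shrinking the tensor}
\label{sec:shrink}

In this subsection $\F$ is finite, with $q$ elements. We shrink the first two axes from length $N=Mk$ to a length not much larger than $k$. A union bound over all CPDs of the smaller tensor would lose a constant factor in the rank, which is more than our gap allows. Instead we take a union bound over short fingerprints of CPDs.

We need the following standard facts about affine varieties over an algebraically closed field \cite{heintz,hs}. The degree of a variety means the sum of the degrees of its irreducible components.
\begin{enumerate}[(a)]
\item A variety cut out by polynomials of degree at most $j\ge1$ in $E$ variables has degree at most $j^E$.
\item A variety of dimension $e$ and degree $\Delta$ has at most $\Delta Q^e$ points with all coordinates in a given set of size $Q$.
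\item Taking the closure of a linear projection does not increase degree. A proper subvariety of degree $\Delta$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$.
\end{enumerate}
We also use the tangent spaces of determinantal varieties, as in \cite{cm}:
\begin{enumerate}[(a)]
\setcounter{enumi}{3}
\item At a matrix $Z$ of rank $j$, the differentials of the $(j+1)\times(j+1)$ minors have common kernel $\{X:X(\ker Z)\subseteq\im Z\}$.
\end{enumerate}

\begin{lemma}
\label{compress}
Let $\Phi:U\times\F^E\to\F^M$ be bilinear, let $r\ge0$ and $0<\eta<1$, and set
\[B:=\{v\in\F^E:\dim\Phi(U,v)\le r\},\qquad\ell:=\ceil{4\eta^{-1}\log_2(M+1)}.\]
There are subspaces $U'\subseteq U$, $V\subseteq\F^E$ and $A\subseteq\F^M$ such that $\Phi(U',V)\subseteq A$, both $\dim(U/U')$ and $\dim A$ are at most $2\ell r/\eta$, and $B$ meets at most $q^{\eta E}$ cosets of $V$.
\end{lemma}
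\begin{proof}
Start with $U'=U$ and $A=0$, and always let $V:=\{v:\Phi(U',v)\subseteq A\}$. Each $v\in\F^E/V$ induces a linear map $\Psi(v):U'\to\F^M/A$, which has rank at most $r$ if $v$ comes from $B$.

Suppose $B$ meets more than $q^{\eta E}$ cosets. Let $Q:=q^\ell$, fix a basis $\zeta_0,\dots,\zeta_{\ell-1}$ of $\F_Q$ over $\F$, and extend scalars to $\F_Q$. There are more than $Q^{\eta E}$ points $z=\sum_i\zeta_iv_i$ with each $v_i$ in the image of $B$ in $\F^E/V$. For such a point, let
\[\cT_z:=\{v:\Psi(v)(\ker\Psi(z))\subseteq\im\Psi(z)\}.\]
If $\Psi(z)$ has rank $j$, then by (d) the point $z$ lies on a component of $\{v:\rk\Psi(v)\le j\}$ of dimension at most $\dim\cT_z$. By (a) and (b), the number of points $z$ with $\dim\cT_z\le\eta E/2$ is at most
\[\sum_{0\le j\le M}(j+1)^EQ^{\eta E/2}\le(M+1)^{2E}Q^{\eta E/2}\le Q^{\eta E}.\]
So some $z=\sum_i\zeta_iv_i$ has $\dim\cT_z>\eta E/2$.

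Replace $U'$ by $\bigcap_i\ker\Psi(v_i)$, and $A$ by the preimage of $\sum_i\im\Psi(v_i)$. Each changes in dimension by at most $\ell r$. After extending scalars, the new $U'$ lies in $\ker\Psi(z)$, and the new $A$ contains the preimage of $\im\Psi(z)$. So the extension of the new $V$ contains the preimage of $\cT_z$, and $\dim V$ has grown by more than $\eta E/2$. This can happen at most $2/\eta$ times.
\end{proof}

\begin{lemma}
\label{shrink}
There is a constant $c$ such that the following holds. Let $T$ be sparse, with all $m_d\le k$. Suppose $\rk^\flat(T)\ge R+\delta N$, where $R\ge0$ and $0<\delta<1$. Let $n\ge ck\delta^{-4}\log_2(M+1)$. Then, for independent uniformly random $P,P'\in\F^{n\times N}$,
\[\Pr\big[\rk(P\times_0(P'\times_1T))\le R\big]\le\tfrac12.\]
\end{lemma}
\begin{proof}
View $T$ as a bilinear map $\F^N\times\F^N\to\F^M$. Sparsity gives $\rk^\flat(T)\le3N$, so $E:=N+R\le4N$. Set $\theta:=\delta/27$ and $\eta:=\theta/4$. Let $\ell$ be as in Lemma \ref{compress}, and define the real number $r$ by $2\ell r/\eta=\theta M$.

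\medskip\noindent\textit{Fingerprints.}
Let $p_i$ and $p'_j$ be the rows of $P$ and $P'$. Suppose the smaller tensor has a rank-$R$ CPD. Let $a_i,a'_j\in\F^R$ be the rows of its first two factor matrices. For $l\in[R]$, let $c_l\in\F^M$ be the tensor product of the $l$-th columns of its other factor matrices. Define a bilinear map $\Phi:\F^E\times\F^E\to\F^M$ by
\[\Phi\big((p,a),(p',a')\big):=T(p,p')-\sum_{l\in[R]}a(l)\,a'(l)\,c_l.\]
With $u_i:=(p_i,a_i)$ and $v_j:=(p'_j,a'_j)$, the CPD says that $\Phi(u_i,v_j)=0$ for all $i,j$.

Start with $U=\F^E$. While some $v_j$ has $\dim\Phi(U,v_j)>r$, select it, and replace $U$ by $\{u\in U:\Phi(u,v_j)=0\}$. Each step lowers $\dim U$ by more than $r$, so at most $E/r\le32\ell k/\theta^2$ vectors are selected. At the end,
\begin{equation}
\label{eq:contained}
u_i\in U\ \text{ for all }i,\qquad v_j\in B:=\{v:\dim\Phi(U,v)\le r\}\ \text{ for all }j.
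\end{equation}

The \textit{fingerprint} consists of the factor matrices for axes $d\ge2$ and the selected vectors, padded with zero vectors to a fixed length. It is a list of
\[\sigma\le3DkN+128\ell kN/\theta^2=O\big(kN\theta^{-3}\log_2(M+1)\big)\]
field elements. For large $c$, we have $\sigma\le n\theta N-1$.

A fingerprint determines $\Phi$, $U$ and $B$. For each fingerprint, fix subspaces $U',V,A$ as in Lemma \ref{compress}. Then $\dim(U/U')$ and $\dim A$ are at most $\theta M$, and $B$ meets at most $q^{\theta N}$ cosets of $V$.

\medskip\noindent\textit{Each fingerprint confines $P$ and $P'$.}
Let a bar denote projection from $\F^E$ to the first $N$ coordinates. We claim that
\begin{equation}
\label{eq:lift}
\rk^\flat(T)\le R+18k\dim A+3\codim\overline{U'}+3\codim\overline V.
\end{equation}
Let $\pi$ and $\pi'$ be projections of $\F^N$ onto $\overline{U'}$ and $\overline V$ whose kernels are spanned by coordinate vectors. Let $T_1(p,p'):=T(\pi p,\pi'p')$. Then
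\[T(p,p')-T_1(p,p')=T(p-\pi p,\ p')+T(\pi p,\ p'-\pi'p').\]
By sparsity, fixing one argument of $T$ to a coordinate vector leaves a linear map of rank at most $3$. So $T-T_1$ has rank at most $3\codim\overline{U'}+3\codim\overline V$ as a bilinear map.

Choose linear maps $a,a'$ with $(\pi p,a(p))\in U'$ and $(\pi'p',a'(p'))\in V$ for all $p,p'$. Substituting them into the sum in the definition of $\Phi$ gives a bilinear map $T_2$ of rank at most $R$. Since $\Phi(U',V)\subseteq A$, the difference $T_1-T_2$ takes values in $A$. Let $\pi''$ be a projection of $\F^M$ onto $A$ that reads only $\dim A$ coordinates. Then $T_1=(I-\pi'')T_2+\pi''T_1$. Each coordinate of $T_1$ is a bilinear form of rank at most $18k$, and \eqref{eq:lift} follows.

Combining \eqref{eq:lift} with the hypothesis gives $27\theta N\le18\theta N+3\theta M+3\codim\overline U+3\codim\overline V$. As $M\le N$,
\begin{equation}
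\label{eq:codim}
\dim\overline U+\dim\overline V\le2N-2\theta N.
\end{equation}

\medskip\noindent\textit{Counting.}
By \eqref{eq:contained}, every row of $P$ lies in $\overline U$ and every row of $P'$ lies in $\overline B$. Also $|\overline B|\le q^{\theta N}|\overline V|$. By \eqref{eq:codim}, each fingerprint therefore arises from at most $q^{n(2N-\theta N)}$ pairs $(P,P')$. There are at most $q^\sigma$ fingerprints, so the probability in question is at most $q^{\sigma-n\theta N}\le\frac12$.
\end{proof}

\subsection{Shrinking in characteristic zero}

Over $\Q$, the same argument works with dimension in place of cardinality.

\begin{lemma}
\label{shrink0}
Lemma \ref{shrink} holds for $\F=\Q$, with the rank of the smaller tensor taken over $\C$, if the entries of $P$ and $P'$ are independent uniformly random integers with a sufficiently large $\poly(n,N)$ number of bits.
\end{lemma}
\begin{proof}
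Over an algebraically closed field $\K$, Lemma \ref{compress} holds with its last conclusion replaced by: the closure of the image of $B$ in $\K^E/V$ has dimension at most $\eta E$. Indeed, suppose this closure has a component of larger dimension. Choose $z$ on that component with $\rk\Psi(z)$ maximal. This rank is at most $r$, and $\dim\cT_z>\eta E$ by (d). Replacing $U'$ by $\ker\Psi(z)$ and $A$ by the preimage of $\im\Psi(z)$ increases $\dim V$ by more than $\eta E$. This can happen at most $1/\eta$ times.

Now suppose that $P$ and $P'$ have complex entries that are algebraically independent over $\Q$, and that the smaller tensor has rank at most $R$ over $\C$. Form a fingerprint as before. Let $\K\subseteq\C$ be the algebraic closure of the field generated by its $\sigma$ entries. Then $\Phi$, $U$ and $B$ are defined over $\K$, and we choose $U',V,A$ over $\K$. Rank does not change under extensions of algebraically closed fields, so \eqref{eq:lift} and \eqref{eq:codim} still hold.

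Each row of $P$ is a complex point of $\overline U$. Each row of $P'$ is a complex point of the closure of $\overline B$, which is a variety over $\K$ of dimension at most $\dim\overline V+\theta N$. So the transcendence degree of all the entries over $\Q$ is at most $\sigma+n(2N-\theta N)<2nN$, a contradiction.

The set of complex pairs $(P,P')$ that give rank at most $R$ is the projection of a variety cut out by equations of degree at most $D$ in $e=\poly(n,N)$ variables. If this set were Zariski dense, it would contain a nonempty open set, and hence a point with algebraically independent coordinates. So its closure is proper. By (a) and (c), it lies in the zero set of a nonzero polynomial of degree at most $D^e$. By the Schwartz--Zippel lemma, a point with coordinates drawn from $[2D^e]$ lies in this zero set with probability at most $\frac12$, and the same holds for any larger range.
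\end{proof}

\subsection{Choosing parameters}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $s:=\ceil{60D/\eps}$. Choose a prime $b$ between $\frac12n_1^{1/(s+101)}$ and $n_1^{1/(s+101)}$, and let $k:=b^s$. Since $n_1$ is large,
\[kb^{101}\le n_1\le kb^{102}.\]
For $d\ge2$, set $m_d:=\min\{n_d,k\}$, so that $m_d\ge n_d/b^{102}$. We have $k^\eps\le m_2\le M\le k^D$. So there is an integer $0\le t\le sD$ such that $m:=b^t$ satisfies
\[b^{10}m\le M<b^{11}m.\]
It follows that $W\le b^{102D}k^2M\le b^{102D+11+\nu}$. Also $W^\eps\ge k^{2\eps}\ge b^{120D}$. Hence $W^{1-\eps}\le b^{\nu-1}$, and Lemma \ref{equations} applies to $\varphi$.

Lemma \ref{network} gives a network with $O(b^9m)=O(M/b)$ vertices. Lemma \ref{sparse} turns it into a sparse tensor $T_0$ and a threshold $R$. Choose random $n_1\times N$ matrices $P,P'$ as in Lemma \ref{shrink} or Lemma \ref{shrink0}. Output $R$ and the tensor $P\times_0(P'\times_1T_0)$, padded with zeros to the required shape. Every step takes $\poly(n_0)$ time.

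If $\varphi$ is satisfiable, then $\rk(T_0)\le R$, and the output also has rank at most $R$. Otherwise the network has defect $\Omega(mk/b^{13})=\Omega(N/b^{24})$. So $\rk^\flat(T_0)\ge R+\delta N$ with $\delta:=b^{-25}$. Since $k\delta^{-4}\log_2(M+1)=O(kb^{100}\log b)=o(n_1)$, Lemma \ref{shrink} or Lemma \ref{shrink0} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eth}]
For the first part, fix $0<\eps'<\min\{\eps,a_2/a_1\}$. Given a formula with $S$ clauses, where $S$ is large, take the least $n$ for which $W^{1-\eps'}\ge S$. Apply Theorem \ref{thm:main} with $\eps'$. Then $n_0=\poly(S)$ and $W^{1-\eps}=o(S)$. With a constant number of repetitions, the assumed algorithm would decide 3-SAT with bounded error in $2^{o(S)}$ time.

For the second part, use the first with $a_0=a_1=1$ and $a_d=\frac{\mu-1}{D-2}$ for $d\ge2$. Then $W=\Theta(n^{1+\mu})$. Every tensor of this shape has rank at most $n^\mu$, so larger thresholds are trivial. Padding to shape $n\times\dots\times n$ does not change the rank.

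Finally, the rank of a rational tensor over any field of characteristic zero lies between its ranks over $\C$ and over $\Q$. So the case $\F=\Q$ of Theorem \ref{thm:main} covers all such fields.
\end{proof}

\section{Conclusion}

Under randomized ETH, for every fixed finite field, every fixed dimension $D\ge3$ and all shapes covered by Theorem \ref{thm:eth}, the exponent $W$ of Yang's search is optimal up to a factor of $W^{o(1)}$. Pruning and better search orders may still help greatly on structured tensors, but they cannot save a polynomial factor in the exponent on all inputs.

Our reduction uses randomness only to choose $P$ and $P'$. For $n\times n\times n$ tensors its threshold satisfies $R\ge mk\ge n^{2-3\eps}$. A deterministic polynomial-time choice of $P$ and $P'$ would therefore give explicit tensors of nearly quadratic rank, far beyond what is known. It remains open whether a different kind of reduction gives the same time bounds from deterministic ETH.

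It is also open whether the factor $W^{o(1)}$ can be removed, or whether a $2^{o(W)}$-time algorithm exists. Lastly, the substitution step in Lemma \ref{sparse} is specific to rank, and it would be interesting to have similar bounds for border rank.

\end{document}
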